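\documentclass[10pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\est}[1]{\widehat{#1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Functions with Pointwise Sparse Hessians are Additive Models:\\
Structure and Near Optimal Learning in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
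A sparse additive model with interactions has a sparse gradient, and a Hessian with sparse rows. Known guarantees for
learning such models require a single sparsity pattern to hold throughout the domain. We show that this requirement
can be dropped, together with the additive form itself. Let $f \in C^2([0,1]^d)$, and suppose that at each point every row of
$\nabla^2 f$ has at most $\rho$ nonzero off-diagonal entries, in positions that may depend arbitrarily on the point.
We prove that $f$ is then exactly a sum of functions of $\rho+1$ variables. This is sharp, and it fails completely if the
gradient is only Lipschitz. If moreover $\nabla f$ is $k$ sparse at each point and $f$ has smoothness $\alpha > 2$, then
a non-adaptive algorithm recovers every component within $\delta$, and $f$ within $k\delta$, in the uniform norm.
For fixed $\rho,\alpha$ it runs in polynomial time and makes $O(k \delta^{-(\rho+1)/\alpha} \log^3(d/\delta))$ queries.
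Up to the logarithmic factor, this many queries are needed even when the pattern is fixed and known.
We also treat bounded noise and Gaussian noise. For Gaussian noise, our bound is optimal up to the same factor
whenever $\rho \geq 3$.
\end{abstract}

\section{Introduction} \label{sec:intro}
Recovering a function $f:[0,1]^d \to \R$ from its point values is intractable for large $d$ if nothing but smoothness is known:
for smoothness $\alpha$ and uniform error $\delta$, the number of samples grows like $\delta^{-d/\alpha}$.
A standard remedy is to postulate an additive model
\begin{equation} \label{eq:model}
f(x) = \sum_{S \in \calS} \phi_S(x_S),
\end{equation}
where $\calS$ is a short, unknown list of small subsets of $[d]$. Tyagi, Kyrillidis, G\"artner and Krause \cite{TKGK}
studied \eqref{eq:model} for sets of size at most two, with $k$ variables in total, each taking part in at most $\rho$ pairs.
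They identified $\calS$ from $O(k\rho \log^2 d)$ noiseless queries. Their algorithms rest on two properties of the model at a point $x$:
\begin{equation} \label{eq:local}
\nabla f(x) \text{ has at most $k$ nonzero entries}; \qquad
\text{each row of } \nabla^2 f(x) \text{ has at most $\rho$ nonzero off-diagonal entries}.
\end{equation}

We ask whether \eqref{eq:local} \emph{by itself} removes the curse of dimensionality. This condition says that at each
operating point of a system few variables matter, and each of them is coupled to few others. It does not say which variables
these are, and they may change from one point to the next. For instance, if $\beta_2,\dots,\beta_d$ have disjoint supports, then
\begin{equation} \label{eq:switch}
f(x) = \sum_{j=2}^d \beta_j(x_1)\, \psi_j(x_j)
\end{equation}
satisfies \eqref{eq:local} with $k=2$ and $\rho=1$, although it has $d$ active variables and $x_1$ interacts with all the others.
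In general \eqref{eq:local} supplies no formula for $f$, and no information about the number or the shape of the regions
on which the pattern is constant.

The answer is yes. We show that \eqref{eq:local} forces an additive decomposition into
functions of $\rho+1$ variables. The decomposition can have polynomially many terms in $d$. Nevertheless, for fixed $\rho$,
it can be learned from essentially as few noiseless queries as a model whose $O(k)$ terms are known in advance.

\subsection{Our contributions}
\begin{enumerate}
\item We prove that a $C^2$ function whose Hessian has at most $\rho$ off-diagonal nonzeros per row, at each point, is a sum of
$(\rho+1)$-variate functions (Theorem \ref{thm:structure}). If the pattern never contains a triangle, then bivariate functions suffice,
as in the model of \cite{TKGK}. Both facts come from a statement about $C^1$ functions: if the product of all partial derivatives
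vanishes identically on a box, then so does the alternating sum of the values at its vertices (Theorem \ref{thm:product}).

\item We show that continuity of the Hessian is essential. There is a function with Lipschitz gradient, whose Hessian pattern is a path almost
everywhere, which is not a sum of functions of $d-1$ variables (Proposition \ref{prop:counter}).

\item Under \eqref{eq:local} and smoothness $\alpha>2$, we recover $f$ within $k\delta$, uniformly on the cube, from
$O(k\delta^{-(\rho+1)/\alpha}\log^3(d/\delta))$ non-adaptive queries (Theorem \ref{thm:noiseless}). Every component larger than $\delta$
is identified, and there are no false positives. Theorem \ref{thm:noisy} extends this to noisy queries.

\item We prove a lower bound for adaptive randomized algorithms (Theorem \ref{thm:lower}). It matches the noiseless bound up to the
logarithmic factor for all $\rho$, and the bound for Gaussian noise for $\rho \geq 3$.
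\end{enumerate}
As a by-product, the class can also be estimated in the regression setting, under any design distribution, at the rate of a
$(\rho+1)$-dimensional problem (Corollary \ref{cor:regression}).

\subsection{Related work}
\paragraph{Additive models with a fixed pattern.} Query algorithms for \eqref{eq:model} were given in \cite{TKG14} for univariate terms,
in \cite{TKGK} for bivariate terms, and by Tyagi and Vyb\'iral \cite{TV} for H\"older continuous terms of any order.
DeVore et al.\ \cite{DPW} treated general functions of a few unknown variables. Minimax rates for regression
are known from \cite{RWY,DIT,YT}. All of these bounds grow with the \emph{total} number of terms or variables.
It is also well known that the components of a $C^2$ function are indexed by cliques in the union of all its Hessian patterns
(see \cite{BMWS}). Under \eqref{eq:local} this union can be the complete graph.

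\paragraph{Locally sparse derivatives.} Sparse Hessians were used by Bandeira et al.\ \cite{BSV} to build local quadratic models.
Sparse gradients are a common hypothesis in zeroth order optimization \cite{WDBS,ZORO}, and Cai et al.\ \cite{ZORO} stress that the support should be
allowed to move. These works do not aim to recover $f$ globally. In statistics, local variable selection \cite{Rodeo} targets
the value at one point. Kohler et al.\ \cite{KKL} obtain global rates for functions of low local dimensionality, given by a
prescribed representation with finitely many pieces.

\paragraph{Structure theorems.} Lachapelle et al.\ \cite{Lach} showed that a $C^2$ function whose gradient is always confined to one of
several disjoint blocks of variables is additive over the blocks. For Boolean functions, the analogue of a sparse gradient is low
sensitivity \cite{NS,GNSTW}, and Huang \cite{Huang} proved that sensitivity $k$ implies degree at most $k^2$, which is best possible.
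Theorem \ref{thm:structure}(i) is a counterpart for $C^1$ functions, with $k$ in place of $k^2$.
Austin \cite{Austin} approximates $\ell_\infty$-Lipschitz functions by functions of few variables in $L_1$, and notes that this is impossible in $L_\infty$.

\subsection{Overview of methods used}
The argument has three parts.
\begin{itemize}
\item To obtain the additive form, we cannot differentiate $\rho+2$ times, and smoothing would destroy sparsity.
We instead count, with signs, the vertices of a box at which part of the gradient takes a prescribed value.
We show that this count is conserved when a face of the box is moved.

\item The number of components is large, and the vector of their values at a point need not be $O(k)$ sparse.
However, a variable with many partners must divide its range among them, and a smooth function that varies only on a set of
measure $w$ has oscillation $O(w^\alpha)$. So the vector is compressible. The same holds for the interpolation errors at every scale.

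\item We recover these compressible vectors from coarse scales to fine ones. Coarse grids have few points, so we can
afford to resolve many more components there. This prevents the small components from accumulating in the uniform norm.
\end{itemize}

\paragraph{Outline of the paper.} Section \ref{sec:problem} fixes the setting. Section \ref{sec:structure} contains the structure theorem,
Section \ref{sec:algo} the sampling scheme, and Section \ref{sec:lower} the lower bound. Sections \ref{sec:discuss} and \ref{sec:concl}
give consequences and open questions. The proofs are in the appendix.

\section{Notation and problem setup} \label{sec:problem}
\paragraph{Notation.} We write $[d] = \{1,\dots,d\}$ and $x_S = (x_j)_{j \in S}$. The vector $(x)_S$ agrees with $x$ on $S$ and is zero elsewhere,
and $b \odot x$ is the entrywise product. The point $x$ with its $i$th entry replaced by $t$ is $x^{i \to t}$.
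A box is a product $Q = \prod_j [a_j,b_j]$ with $a_j < b_j$. Derivatives on a box are continuous up to the boundary, and neighborhoods
are relative to the box. The \emph{mixed difference} of $g$ over $Q$ is
\[
\Delta_Q g = \sum_{v \in \prod_j \{a_j,b_j\}} \sgn(v)\, g(v), \qquad \sgn(v) = (-1)^{|\{j \,:\, v_j = a_j\}|}.
\]
The symbols $C, c, C_1, \dots$ in estimates, and the $O(\cdot)$ notation, denote positive constants that depend only on $\rho$, $\alpha$ and the exponent $\gamma$
fixed in Section \ref{sec:algo}.

\paragraph{Model uniqueness.} Every $f:[0,1]^d \to \R$ has the anchored ANOVA decomposition (see \cite{KSWW,TV})
\begin{equation} \label{eq:anova}
f = \sum_{S \subseteq [d]} \phi_S, \qquad \phi_S(x) = \sum_{T \subseteq S} (-1)^{|S \setminus T|} f((x)_T).
\end{equation}
It is the only decomposition in which $\phi_S$ depends on $x_S$ alone and vanishes whenever $x_j = 0$ for some $j \in S$.
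We write $\phi_S(x)$ or $\phi_S(x_S)$ as convenient, and $\phi_S[g]$ for the components of another function $g$.
We say that $f$ has \emph{order} at most $r$ if $\phi_S \equiv 0$ for all $|S| > r$. This is the same as being a sum of functions of at most
$r$ variables. If $f$ is $C^1$ and $g = \partial_i f(\,\cdot^{\,i \to t})$, then differentiating \eqref{eq:anova} gives
\begin{equation} \label{eq:deriv}
\phi_T[g](x) = \partial_i \phi_{T \cup \{i\}}(x^{i \to t}), \qquad i \notin T.
\end{equation}
In particular, $g$ has order at most $r-1$ if $f$ has order at most $r$.

\paragraph{Underlying interaction graph.} For $f \in C^2$, let $G_f(x)$ be the graph on $[d]$ in which $i \neq j$ are adjacent when
$\partial_i \partial_j f(x) \neq 0$. A bound on the degrees of the graphs $G_f(x)$ puts no restriction on their union. Indeed, for any edge set $\mathcal{E}$ take
\begin{equation} \label{eq:anygraph}
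f(x) = \sum_{\{i,j\} \in \mathcal{E}} \beta_{ij}(x_i)\, \beta_{ji}(x_j),
\end{equation}
where for each $i$ the derivatives $\beta_{ij}'$ are nonzero and have disjoint supports. Every $G_f(x)$ is then a matching, while the union is $\mathcal{E}$.

\paragraph{Goals.} We want to approximate $f$ and its components uniformly, and to identify the components that are not small.
We may query $f$ anywhere in $[0,1]^d$. Our assumptions are as follows, for known integers $1 \leq \rho < k \leq d$ and a known $\alpha > 2$.

\begin{assumption} \label{as:sparse}
$f \in C^2([0,1]^d)$, and \eqref{eq:local} holds at every $x \in [0,1]^d$.
\end{assumption}

\begin{assumption} \label{as:smooth}
Let $m = \lceil \alpha \rceil - 1$. We have $|f(0)| \leq 1$, and each univariate restriction $g(t) = f(x^{i \to t})$ is $m$ times differentiable with
$|g'| \leq 1$ and $|g^{(m)}(t) - g^{(m)}(t')| \leq |t-t'|^{\alpha - m}$.
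\end{assumption}

Let $\calF$ be the class of such functions. For $2 \leq r \leq \rho+1$, let $\calF_r$ consist of the members of $\calF$ of order at most $r$.
Functions in $\calF$ are bounded by $k+1$ and can be of size $ck$, so we measure the error on $f$ in units of $k$.
The choice $k=d$ removes the condition on the gradient.

\section{From sparse Hessians to additive models} \label{sec:structure}
We begin with a result on first derivatives.

\begin{theorem} \label{thm:product}
Let $Q \subset \R^n$ be a box and let $g \in C^1(Q)$. If $\prod_{j=1}^n \partial_j g(x) = 0$ for all $x \in Q$, then $\Delta_Q g = 0$.
\end{theorem}

\begin{remark} \label{rem:easy}
For $g \in C^n$ this is easy. Every ball is covered by the $n$ closed sets $\{\partial_j g = 0\}$, so one of them has an interior point in the ball,
and hence $\partial_1 \cdots \partial_n g$ vanishes on a dense set. This argument would require $f \in C^{\rho+2}$ in
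Theorem \ref{thm:structure}(ii) below. For the $C^3$ functions of \cite{TKGK}, it covers only $\rho = 1$.
\end{remark}

The proof frees the coordinates one at a time by means of the following lemma. Informally, suppose that in a signed family of functions, those which move with $t$ always
cancel to first order. Then the signed collection of their $x$-gradients does not move.

\begin{lemma} \label{lem:cancel}
Let $Q \times I \subset \R^j \times \R$ be a box and let $U \subseteq \R^j$ be open. For $v$ in a finite set $\calC$, let $s_v \in \{-1,1\}$ and
$F_v \in C^1(Q \times I)$, and write $p_v = \nabla_x F_v$, $q_v = \partial_t F_v$. Suppose that at every $(x,t) \in Q \times I$,
\begin{equation} \label{eq:hyp}
\sum_{v \,:\, p_v(x,t) = p,\ q_v(x,t) = q} s_v = 0 \qquad \text{for all } p \in U,\ q \neq 0.
\end{equation}
Then for all $x \in Q$ and $p \in U$, the sum $\sum_{v \,:\, p_v(x,t) = p} s_v$ does not depend on $t$.
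\end{lemma}

Our structure theorem follows by applying Theorem \ref{thm:product} to the partial derivatives of $f$.

\begin{theorem} \label{thm:structure}
The following hold for all $d$, $k$ and $\rho$.
\begin{enumerate}
\item[(i)] If $f \in C^1([0,1]^d)$ and each $\nabla f(x)$ has at most $k$ nonzero entries, then $f$ has order at most $k$.
\item[(ii)] If $f \in C^2([0,1]^d)$ and each $G_f(x)$ has maximum degree at most $\rho$, then $f$ has order at most $\rho+1$.
\item[(iii)] If $f \in C^2([0,1]^d)$ and no $G_f(x)$ contains a triangle, then $f$ has order at most $2$.
\end{enumerate}
In particular, $\calF = \calF_{\rho+1}$.
\end{theorem}

Products of coordinates show that the three bounds are attained. The function $\max_j x_j$ shows that (i) has no analogue for Lipschitz functions.
The next example does the same for (ii) and (iii).

\begin{proposition} \label{prop:counter}
For $d \geq 2$ and $x \in [0,1]^d$, let
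\[
f(x) = \min\Big\{ \sum_{i=0}^d (y_{i+1} - y_i)^2 \ :\ y_0 = y_{d+1} = 0,\ \ y_i \geq x_i \text{ for } i \in [d] \Big\}.
\]
Then $\nabla f$ is Lipschitz. Outside finitely many hyperplanes, $f$ is locally quadratic and the edges of $G_f(x)$ form a path.
However, $\phi_{[d]} \not\equiv 0$.
\end{proposition}

\section{Sampling scheme for varying interactions} \label{sec:algo}
We state the results for $\calF_r$. By Theorem \ref{thm:structure}, one can always take $r = \rho+1$, and one can take $r=2$ when the graphs
$G_f(x)$ are triangle free. Sums over $S$ now range over $|S| \leq r$, including $S = \emptyset$.

\subsection{Analysis for noiseless setting}
\paragraph{Compressibility at every scale.} For an integer $N \geq 1$, divide $[0,1]$ into $N$ equal cells, and let
$\Gamma_N = \{0, \frac{1}{mN}, \dots, 1\}$. Each closed cell contains $m+1$ nodes of $\Gamma_N$. Let $P_N$ be Lagrange interpolation
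of degree $m$ at these nodes, cell by cell. Thus $P_N g(t)$ is a linear combination of the values of $g$ at the nodes in the cell of $t$,
and the absolute values of the weights sum to at most a constant $\Lambda = \Lambda(m) \geq 1$.
For a function of $x_S$, we apply $P_N$ in each variable of $S$. As $0$ is a node, this preserves the property of vanishing when some $x_j = 0$.

\begin{proposition} \label{prop:compress}
There is $C_1 \geq 1$ such that for all $f \in \calF_r$, $x \in [0,1]^d$ and $N \geq 1$,
\begin{align}
\sum_S |\phi_S(x)|^{1/\alpha} &\leq C_1 k, & \max_S |\phi_S(x)| &\leq C_1, \label{eq:comp0} \\
\sum_S |(\phi_S - P_N \phi_S)(x)|^{1/\alpha} &\leq C_1 k / N, & \max_S |(\phi_S - P_N\phi_S)(x)| &\leq C_1 N^{-\alpha}. \label{eq:compN}
\end{align}
\end{proposition}

These are the bounds one would have for a model with only $O(k)$ components. Neither $d$ nor the actual number of components appears.

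\paragraph{Sparse recovery formulation.} As in \cite{TV}, anchored components turn point queries into evaluations of a multilinear polynomial.
For fixed $y \in [0,1]^d$,
\begin{equation} \label{eq:multilinear}
f(b \odot y) = \sum_S \phi_S(y) \prod_{j \in S} b_j, \qquad b \in \{0,1\}^d.
\end{equation}
We need an entrywise bound on the estimated coefficients, since the value of $f$ at a new point combines coefficients obtained from many different $y$'s.
The following lemma provides one. It uses the iterative reduction of the $\ell_\infty$ error known from sparse Fourier transforms (see \cite{NSW}),
together with an extrapolation in the bias of $b$. For later use we state it in the noise model \eqref{eq:noise} of Section \ref{subsec:noisy}; exact queries correspond to $\sigma = \varepsilon = 0$.

\begin{lemma} \label{lem:boolean}
Let $K \geq 1$, $A \geq \tau > 0$ and $0 < \eta < 1$. Let $F(b) = \sum_{|S| \leq r} c_S \prod_{j \in S} b_j$ satisfy
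\[
\sum_S \min(|c_S|, \tau) \leq K\tau, \qquad \sum_S |c_S| \leq A,
\]
and let $\varepsilon \leq c\tau$. From $C (K + \sigma^2/\tau^2) \log^2(dA/(\tau\eta))$ non-adaptive random queries of $F$ in $\{0,1\}^d$, one can compute
numbers $\est{c}_S$ such that, with probability at least $1-\eta$, we have $|\est{c}_S - c_S| \leq \min(|c_S|, \tau)$ for all $S$.
\end{lemma}

\paragraph{Sampling scheme.} Fix $\gamma$ with $\frac{\alpha}{\alpha-1} < \gamma < 2$ and $2\gamma \neq r$, which is possible as $\alpha > 2$.
Put $\kappa = \gamma(1 - 1/\alpha) - 1 > 0$, and let $B \geq 2$ be the least integer with $B^\kappa \geq 2\Lambda^r$.
Given $0 < \delta < 1$, let $N = B^L$ be the least power of $B$ with $C_2 N^{-\alpha} \leq \delta$, where $C_2 = C_1^2 + 2BC_1\Lambda^r$.
For $\ell = 0,\dots,L$ set
\begin{equation} \label{eq:params}
N_\ell = B^\ell, \qquad \tau_\ell = N^{-\alpha} \Big(\frac{N_\ell}{N}\Big)^{\gamma}, \qquad
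K_\ell = 2BC_1 k \Big(\frac{N}{N_\ell}\Big)^{1 + \gamma/\alpha}, \qquad
n_\ell = \big\lceil C_3 |\Gamma_{N_\ell}|^r \log (d/\delta) \big\rceil,
\end{equation}
with $C_3$ sufficiently large. Also set $A = (C_1 + B) C_1 k$ and $\eta = (2d^2 \sum_\ell n_\ell)^{-1}$.
At level $\ell$ we draw $n_\ell$ random grid points, whose projections cover the grid on every set of $r$ coordinates with high probability.
They play the role of the hash families in \cite{DPW,TKGK}. Algorithm \ref{algo} gives the procedure.

\begin{algorithm}[ht]
\caption{Algorithm for estimating the components of $f$} \label{algo}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\est{\phi}_S \equiv 0$ for all $|S| \leq r$.
\For{$\ell = 0,\dots,L$}
\State Set $\est{f} = \sum_S \est{\phi}_S$. Draw $n_\ell$ independent uniform points $y$ from $\Gamma_{N_\ell}^d$.
\State For each $y$, apply Lemma \ref{lem:boolean} to $b \mapsto (f - \est{f})(b \odot y)$ with parameters $K_\ell, A, \tau_\ell, \eta$. Call the output $(\est{c}^{\,y}_S)_S$.
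\State For each $S$ and $z \in \Gamma_{N_\ell}^S$, set $\est{u}_S(z) = \est{c}^{\,y}_S$ for the first $y$ with $y_S = z$.
\Statex \hspace{\algorithmicindent} If there is no such $y$, or if $z$ has a zero entry, set $\est{u}_S(z) = 0$.
\State For each $S$, update $\est{\phi}_S \gets P_{N_\ell}(\est{\phi}_S + \est{u}_S)$.
\EndFor
\State \textbf{Output:} $(\est{\phi}_S)_S$ and $\est{f} = \sum_S \est{\phi}_S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:noiseless}
Let $f \in \calF_r$ and $0 < \delta < 1$. Algorithm \ref{algo} makes
\[
n \leq C\, k\, \delta^{-r/\alpha} \log^3(d/\delta)
\]
non-adaptive queries, and with probability at least $1 - d^{-2}$ its output satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_S |\est{\phi}_S(x) - \phi_S(x)| \leq k\delta$ for all $x \in [0,1]^d$. In particular, $\|\est{f} - f\|_\infty \leq k\delta$.
\item[(b)] $\|\est{\phi}_S - \phi_S\|_\infty \leq \delta$ for all $S$.
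\item[(c)] $\est{\phi}_S \equiv 0$ whenever $\phi_S \equiv 0$.
\end{enumerate}
With $r = \rho+1$, this holds for every $f$ that satisfies Assumptions \ref{as:sparse} and \ref{as:smooth}.
\end{theorem}

\paragraph{Query complexity.} Up to logarithms, $n$ queries give uniform error $k (k/n)^{\alpha/(\rho+1)}$. The exponent involves neither $k$ nor $d$.
By (b) and (c), the list $\{S : \est{\phi}_S \not\equiv 0\}$ contains only true components, and it contains all those with $\|\phi_S\|_\infty > \delta$.
If every nonzero component exceeds a fixed threshold, then $O(k \log^3 d)$ queries identify the model exactly.

\paragraph{Computational complexity.} Each query enters $O(d^r)$ empirical means, and evaluating a current estimate takes $O(d^r)$ operations.
The algorithm therefore uses $O(n d^r)$ arithmetic operations.

\subsection{Analysis for noisy setting} \label{subsec:noisy}
We treat the two noise models of \cite{TKGK} together. A query at $x$ now returns
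\begin{equation} \label{eq:noise}
f(x) + \xi + \zeta, \qquad \xi \sim \mathcal{N}(0,\sigma^2), \qquad |\zeta| \leq \varepsilon.
\end{equation}
The variables $\xi$ are independent of each other and of the algorithm's random choices, and $\sigma$ is known. The term $\zeta$ may depend in any way on $f$,
on $x$ and on the past, but not on later queries or later noise.

\begin{theorem} \label{thm:noisy}
If $\varepsilon \leq c\,\delta^{1 + \gamma/\alpha}$, then the conclusions of Theorem \ref{thm:noiseless} hold in the model \eqref{eq:noise}, with
\[
n \leq C \Big( k\,\delta^{-r/\alpha} + \sigma^2\, \delta^{-2 - \max(r, 2\gamma)/\alpha} \Big) \log^3(d/\delta).
\]
\end{theorem}

\paragraph{Arbitrary bounded noise.} The condition on $\varepsilon$ holds if $\varepsilon \leq c\delta^2$, whatever $k$ and $d$ are.
In particular, the queried function need only lie within $c\delta^2$ of $\calF_r$ in the uniform norm.

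\paragraph{Stochastic noise.} If $r > 2\alpha/(\alpha-1)$, we can choose $2\gamma < r$, and the second term is $\sigma^2 \delta^{-2-r/\alpha}$.
For $r = \rho+1$ this covers all $\rho \geq 3$, and also $\rho = 2$ when $\alpha > 3$.

\section{Lower bound} \label{sec:lower}
The next theorem uses only models whose terms occupy fixed, known and disjoint sets of $r$ variables.
Its proof is a standard Gaussian prior argument (cf.\ \cite{Heinrich}), which we include in order to track $k$ and $\sigma$.

\begin{theorem} \label{thm:lower}
Let $0 < \delta \leq c$, $\sigma \geq 0$ and $\varepsilon = 0$. Suppose that an adaptive randomized algorithm makes at most $n$ queries and achieves
$\|\est{f} - f\|_\infty \leq k\delta$ with probability at least $1/2$, for each $f \in \calF_r$. Then
\[
n \geq c \big( k\, \delta^{-r/\alpha} + \sigma^2 \delta^{-2 - r/\alpha} \big).
\]
\end{theorem}

Up to a factor $O(\log^3(d/\delta))$, the noiseless query complexity of $\calF$ is therefore $k\delta^{-(\rho+1)/\alpha}$.
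For $\rho \geq 3$, its query complexity under Gaussian noise is $(k + \sigma^2/\delta^2)\,\delta^{-(\rho+1)/\alpha}$, up to the same factor.

\section{Discussion} \label{sec:discuss}
\paragraph{Additive models with a fixed pattern.} The bounds in \cite{TKGK} are $O(k\rho\log^2 d)$ without noise, and
$O(\rho^5 k^2 \log^4 d)$ with Gaussian noise, where $k$ and $\rho$ refer to the union of all patterns. The bound in \cite{TV} is linear in the number of
univariate and bivariate terms, and quadratic in the number of higher order terms. It assumes that terms of different orders use disjoint variables.
For \eqref{eq:switch} all of these bounds are at least linear in $d$, whereas ours is $O(\log^3 d)$ at fixed accuracy.
On the other hand, the dependence on $\rho$ in \cite{TKGK} is explicit and much milder than that of our constants, and \cite{TV} allows functions that are not differentiable.

\paragraph{The regression setting.} Algorithm \ref{algo} tolerates rounding of its answers. It therefore bounds the metric entropy of the class,
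and this gives a guarantee when the sample points cannot be chosen. The resulting estimator is not efficient.

\begin{corollary} \label{cor:regression}
For $0<\delta<1$, the class $\calF_r$ has a $2k\delta$-net $\calP \subset \calF_r$ in the uniform norm with $\log|\calP| \leq Ck\delta^{-r/\alpha}\log^4(d/\delta)$.
Given $n$ independent pairs $(X_i, f(X_i) + \xi_i)$, with $X_i$ drawn from any distribution $\mu$ on $[0,1]^d$ and independent standard Gaussian $\xi_i$,
there is an estimator with
\[
\sup_{f \in \calF_r} \E \|\est{f} - f\|_{L_2(\mu)}^2 \leq C k^2 \Big( \frac{k \log^4 (dn)}{n} \Big)^{2\alpha/(2\alpha + r)}.
\]
\end{corollary}

\paragraph{Graphical models.} Theorem \ref{thm:structure} can be applied to the logarithm of a positive $C^2$ density on a box.
If in each configuration every variable is coupled to at most $\rho$ others, in the sense of the Hessian of the log-density, then the density is a product of
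factors with at most $\rho+1$ variables each. This is a version of the Hammersley--Clifford factorization in which the neighbors may depend on the configuration.

\section{Concluding remarks} \label{sec:concl}
We have shown that pointwise sparsity of the first two derivatives is enough for tractable uniform recovery. It implies an additive form,
and without noise a pattern that is unknown and moving costs only a logarithmic factor over one that is known and fixed, for given $\rho$ and $\alpha$.

Three questions remain open. For Gaussian noise and $r \leq 2\alpha/(\alpha-1)$, our upper and lower bounds differ by a power of $\delta$. The
loss comes from functions such as \eqref{eq:anygraph}, with many components just below the noise level, and we do not know whether it can be avoided.
We have also made no attempt to optimize the logarithms or the dependence on $\rho$. Finally, the proof of Theorem \ref{thm:product} needs exact zeros.
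It would be interesting to know whether $|\Delta_{[0,1]^n}\, g|$ is at most a constant, depending only on $n$, times $\max_x \min_j |\partial_j g(x)|$.

\appendix

\section{Proofs for Section \ref{sec:structure}}
We will use the following fact twice.
\begin{quote}
$(\ast)$ Let $h$ be continuous on an interval and let $a \in \R$. If $h$ is locally constant at each point where $h \neq a$, then $h$ is constant.
\end{quote}
Indeed, if $h$ takes a value $a' \neq a$, then the nonempty set $\{h = a'\}$ is both open and closed.

\subsection{Proof of Lemma \ref{lem:cancel}}
Fix $x \in Q$. A \emph{cluster at $t_0$} is a nonempty set of the form $\calK = \{v : p_v(x,t_0) = p\}$ with $p \in U$.
Given such a cluster, continuity provides a box $Q' \times I'$ that is a neighborhood of $(x,t_0)$ and on which
\begin{equation} \label{eq:sep}
p_v \in U \quad \text{and} \quad p_v \neq p_{v'} \qquad \text{for all } v \in \calK,\ v' \notin \calK.
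\end{equation}

\paragraph{Linear functions of a cluster.} By \eqref{eq:sep}, at each point of $Q' \times I'$ the set $\calK$ is a disjoint union of classes
$\{v : p_v = p,\ q_v = q\}$ with $p \in U$. Such a class contributes $q \sum s_v$ to $\sum_{v \in \calK} s_v q_v$. This is zero if $q=0$, and it is zero by \eqref{eq:hyp} otherwise.
Hence $\sum_{v \in \calK} s_v F_v$ does not depend on $t$ in $Q' \times I'$. Differentiating in $x$, we obtain
\begin{equation} \label{eq:moment}
\sum_{v \in \calK} s_v\, p_v(x,t) = \sum_{v \in \calK} s_v\, p_v(x,t_0), \qquad t \in I'.
\end{equation}

\paragraph{Arbitrary functions of a cluster.} Let $\psi:\R^j \to \R$ be continuous, and put $\Psi_{\calK}(t) = \sum_{v \in \calK} s_v \psi(p_v(x,t))$.
We claim that for every $t_0$ and every cluster $\calK$ at $t_0$, the function $\Psi_{\calK}$ is constant near $t_0$. We use induction on $|\calK|$.
Let $t \in I'$. By \eqref{eq:sep}, $\calK$ is a disjoint union of clusters at $t$, and there are two cases.
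\begin{enumerate}
\item $\calK$ is itself a cluster at $t$. (This is the only case if $|\calK| = 1$.) Let $p(t)$ be the common value of $p_v(x,t)$ for $v \in \calK$, and let $w = \sum_{v \in \calK} s_v$.
Then $\Psi_{\calK}(t) = w\,\psi(p(t))$, and \eqref{eq:moment} reads $w\,p(t) = w\,p(t_0)$. So $w = 0$ or $p(t) = p(t_0)$. Either way, $\Psi_{\calK}(t) = \Psi_{\calK}(t_0)$.
\item $\calK$ splits into smaller clusters at $t$. By the induction hypothesis, $\Psi_{\calK}$ is constant near $t$.
\end{enumerate}
Now $(\ast)$, with $a = \Psi_{\calK}(t_0)$, shows that $\Psi_{\calK}$ is constant on $I'$. This proves the claim.

\paragraph{Conclusion.} Let $\psi$ have compact support in $U$, and let $t_0 \in I$. The indices with $p_v(x,t_0) \notin U$ contribute nothing to $\Psi_{\calC}$ near $t_0$,
and the other indices split into clusters at $t_0$. So $\Psi_{\calC}$ is locally constant, hence constant on $I$.
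Given $t,t' \in I$ and $p \in U$, choose such a $\psi$ with $\psi(p) = 1$ that vanishes at all other points among the $p_v(x,t)$ and $p_v(x,t')$.
Then $\Psi_{\calC}(t) = \Psi_{\calC}(t')$ is the assertion of the lemma. \qed

\subsection{Proof of Theorem \ref{thm:product}}
Write $Q = \prod_{i=1}^n [a_i,b_i]$, $Q_j = \prod_{i \leq j} [a_i,b_i]$ and $V_j = \prod_{i > j} \{a_i,b_i\}$. The set $V_n$ consists of the empty tuple, which has sign $1$.
Let $\nabla_j = (\partial_1,\dots,\partial_j)$ and $U_j = (\R \setminus \{0\})^j$. We show for $j = n, n-1, \dots, 1$ that
\begin{equation} \label{eq:count}
\sum_{v \in V_j \,:\, \nabla_j g(x,v) = p} \sgn(v) = 0 \qquad \text{for all } x \in Q_j,\ p \in U_j.
\end{equation}
For $j = n$ the sum is empty, by hypothesis. Suppose that \eqref{eq:count} holds for $j+1$. This is exactly condition \eqref{eq:hyp} for
\[
\calC = V_{j+1}, \qquad s_v = \sgn(v), \qquad F_v(x,t) = g(x,t,v), \qquad U = U_j,
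\]
on the box $Q_j \times [a_{j+1},b_{j+1}]$. The sum in the conclusion of Lemma \ref{lem:cancel} therefore has the same value at $t = b_{j+1}$ and at $t = a_{j+1}$.
The difference of these two values is the sum in \eqref{eq:count}, which completes the induction.

Take $j=1$, multiply \eqref{eq:count} by $p$, and sum over the finitely many $p \neq 0$ that occur. This gives
$\sum_{v \in V_1} \sgn(v)\, \partial_1 g(x,v) = 0$ for all $x \in [a_1,b_1]$. Integrating over $x$ yields $\Delta_Q g = 0$. \qed

\subsection{Proof of Theorem \ref{thm:structure}}
(i) Fix all variables outside a set of size $k+1$. Among the remaining partial derivatives, at least one vanishes at each point.
By Theorem \ref{thm:product}, all mixed differences of $f$ in $k+1$ variables vanish. For $|S| > k$, formula \eqref{eq:anova} expresses $\phi_S(x)$ as a signed sum of such differences
(or gives zero, if some $x_j = 0$ with $j \in S$). Hence $\phi_S \equiv 0$.

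(ii) Let $|S| > \rho+1$ and $i \in S$. For each $t$, the function $g = \partial_i f(\,\cdot^{\,i \to t})$ of the other $d-1$ variables is $C^1$, and its gradient
has at most $\rho$ nonzero entries. By (i), $\phi_{S \setminus \{i\}}[g] \equiv 0$. So $\partial_i \phi_S \equiv 0$ by \eqref{eq:deriv}.
Since $\phi_S$ vanishes for $x_i = 0$, it vanishes identically.

(iii) Let $i,j,l$ be distinct and put $h = \partial_i \partial_j f$. Suppose that $h(x) \neq 0$, and take a box around $x$ on which $h \neq 0$.
There we have $(\partial_i \partial_l f)(\partial_j \partial_l f) = 0$. By Theorem \ref{thm:product}, the mixed differences of $\partial_l f$ in the variables $x_i,x_j$ vanish within this box.
So the mixed differences of $f$ in $x_i,x_j$ do not depend on $x_l$ there. Dividing by the area of the rectangle and shrinking it, we see that neither does $h$.
By $(\ast)$ with $a=0$, the function $h$ is constant on every line in direction $l$. Integrating in $x_i,x_j$ shows that all mixed differences of $f$ in
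$x_i,x_j,x_l$ vanish, and we conclude as in (i). \qed

\subsection{Proof of Proposition \ref{prop:counter}}
The objective is the square of a Hilbert norm of $(y_1,\dots,y_d)$. In this norm, $f(x)$ is the squared distance from $x$ to the closed convex set $(-\infty,0]^d$.
Hence $\nabla f$ exists and is Lipschitz.

Put $x_0 = x_{d+1} = 0$, and let $y$ be the least concave majorant of $x_0,\dots,x_{d+1}$. Then $y_i \geq x_i$ and $2y_i - y_{i-1} - y_{i+1} \geq 0$ for $i \in [d]$, with equality in at least one of the two.
These are the optimality conditions, so $y$ is the minimizer. It follows that
$f(x) = \sum (x_j - x_i)^2/(j-i)$, where $i<j$ run over consecutive vertices of the graph of $y$. If no three of the points $(i,x_i)$ are collinear,
then the set of vertices is locally constant. This gives the statement on $G_f(x)$.

Now take $a_i = i(d+1-i)/(d+1)^2$, which is a concave sequence. For $b \in \{0,1\}^d$ and $b_0 = b_{d+1} = 1$, we get
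\[
f(b \odot a) = \sum_{0 \leq i < j \leq d+1} \frac{(a_j - a_i)^2}{j-i}\; b_i b_j \prod_{i < l < j} (1 - b_l).
\]
The coefficient of $b_1 \cdots b_d$ is $\phi_{[d]}(a)$. Only $i \in \{0,1\}$ and $j \in \{d,d+1\}$ contribute to it. Since $a_0 = a_{d+1} = 0$ and $a_1 = a_d$,
it equals $2(-1)^{d-1} a_1^2/d \neq 0$. \qed

\section{Proofs for Section \ref{sec:algo}}
\subsection{Proof of Proposition \ref{prop:compress}}
We need two lemmas. The first adapts the counting argument of Nisan and Szegedy \cite{NS}, using a standard bound on the zeros of a function of low order (see \cite{ASS}).
A \emph{$\nu$-grid} is a product $X = \prod_j X_j$ with $0 \in X_j \subset [0,1]$ and $|X_j| \leq \nu$. For a $C^1$ function $g$, put
\[
J(g,X) = \{ i \ :\ \partial_i g(y^{i \to t}) \neq 0 \text{ for some } y \in X,\ t \in [0,1] \}.
\]

\begin{lemma} \label{lem:junta}
Let $g$ be $C^1$ of order at most $s \geq 1$, and let each $\nabla g(x)$ have at most $k'$ nonzero entries. Then $|J(g,X)| \leq k' (\nu+1)^s$ for every $\nu$-grid $X$.
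\end{lemma}

\begin{proof}
First let $h$ have order at most $s-1$, and suppose that it is not identically zero on a $(\nu+1)$-grid $X'$. We claim that $h \neq 0$ on at least a fraction $(\nu+1)^{-(s-1)}$ of $X'$.
Choose a maximal $T$ such that $\phi_T[h](z) \neq 0$ for some $z \in X'$. Fix any values from $X'$ for the variables outside $T$.
The mixed difference of $h$ over $\prod_{j \in T}[0,z_j]$ involves only components indexed by supersets of $T$, so by maximality it equals $\phi_T[h](z) \neq 0$.
Hence $h \neq 0$ for at least one of the at most $(\nu+1)^{|T|}$ choices of the variables in $T$. As $|T| \leq s-1$, the claim follows.

For each $i \in J(g,X)$ choose a witness $t_i$, and add it to $X_i$. This gives a $(\nu+1)$-grid $X'$. Let $Y$ be uniform on $X'$.
We have $Y_i = t_i$ with probability at least $1/(\nu+1)$, and the claim applies to $h = \partial_i g(\,\cdot^{\,i \to t_i})$.
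So $\partial_i g(Y) \neq 0$ with probability at least $(\nu+1)^{-s}$. These probabilities sum to at most $k'$.
\end{proof}

\begin{lemma} \label{lem:flat}
Let $g$ be $m$ times differentiable on a closed interval $I$, with $|g^{(m)}(t) - g^{(m)}(t')| \leq M|t-t'|^{\alpha-m}$. Let $w$ be the measure of $\{t \in I : g'(t) \neq 0\}$.
If $2w \leq |I|$, then the oscillation of $g$ on $I$ is at most $M(2w)^\alpha$. In all cases, $g$ is within $M(2w)^\alpha$ of a polynomial of degree at most $m$ on $I$.
\end{lemma}

\begin{proof}
If $2w > |I|$, use a Taylor polynomial. If $w = 0$, then $g$ is constant. Otherwise, every $t \in I$ lies in a subinterval $I'$ of length $2w$.
The zeros of $g'$ in $I'$ have measure at least $w$, so there are infinitely many. By Rolle's theorem, each of $g',\dots,g^{(m)}$ has a zero in $I'$.
Thus $|g^{(m)}| \leq M(2w)^{\alpha-m}$ on $I'$, and successive integration gives $|g'(t)| \leq M(2w)^{\alpha-1}$.
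It remains to integrate $|g'|$ over the set of measure $w$ where it is nonzero.
\end{proof}

\paragraph{Sharing the range of a variable.} Fix $x$ and $N$. Let $I_j$ be a cell containing $x_j$, and let $X_j = \{0,x_j\} \cup (\Gamma_N \cap I_j)$.
This defines a $\nu$-grid $X$ with $\nu = m+3$. For $i \in S$, consider the open set
\[
\Omega_{S,i} = \{ t \in [0,1] \ :\ \partial_i \phi_S(y^{i \to t}) \neq 0 \text{ for some } y \in X \}.
\]
Fix $i$ and $t$, and put $g = \partial_i f(\,\cdot^{\,i \to t})$. By \eqref{eq:deriv}, $t \in \Omega_{S,i}$ means that $\phi_{S \setminus \{i\}}[g]$ is not identically zero on $X$.
Note that the values of this component on $X$ involve only values of $g$ on $X$, because $0 \in X_j$ for all $j$.
\begin{itemize}
\item If $i \notin J(f,X)$, then $g = 0$ on $X$, so $t$ lies in no $\Omega_{S,i}$. By Lemma \ref{lem:junta}, $|J(f,X)| \leq k(\nu+1)^r$.
\item On $X$, the function $g$ depends only on the variables in $J(g,X)$. So $t \in \Omega_{S,i}$ implies $S \setminus \{i\} \subseteq J(g,X)$.
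Since $g$ has order at most $r-1$ and a $\rho$ sparse gradient, Lemma \ref{lem:junta} gives $|J(g,X)| \leq \rho(\nu+1)^{r-1}$.
Hence $t \in \Omega_{S,i}$ for at most $(1 + \rho(\nu+1)^{r-1})^{r-1}$ sets $S$.
\end{itemize}
Integrating over $t$ and summing over $i$, we obtain the following bounds on Lebesgue measures:
\begin{equation} \label{eq:budget}
\sum_S \sum_{i \in S} |\Omega_{S,i}| \leq Ck, \qquad \sum_S \sum_{i \in S} |\Omega_{S,i} \cap I_i| \leq Ck/N.
\end{equation}

\paragraph{Bounding the components.} Let $i \in S$ and $y \in X$. By \eqref{eq:anova}, the function $t \mapsto \phi_S(y^{i \to t})$ is a constant plus a signed sum of at most $2^r$ restrictions of $f$.
So Lemma \ref{lem:flat} applies to it with $M = 2^r$. Moreover, its derivative is bounded by $2^r$ and vanishes outside $\Omega_{S,i}$, and the function itself vanishes at $t=0$.
It follows that
\[
|\phi_S(x)| \leq 2^r (2|\Omega_{S,i}|)^\alpha.
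\]
Here we use Lemma \ref{lem:flat} on $[0,1]$ if $|\Omega_{S,i}| \leq 1/2$, and the bound on the derivative otherwise.
With \eqref{eq:budget} and $|\phi_\emptyset| \leq 1$, this proves \eqref{eq:comp0}.

\paragraph{Bounding the interpolation errors.} The error is zero for $S = \emptyset$. Otherwise, let $P^{(j)}$ denote $P_N$ acting on $x_j$, and write
\[
\phi_S - P_N\phi_S = \sum_{i \in S} \Big( \prod_{j \in S,\ j < i} P^{(j)} \Big) (\phi_S - P^{(i)} \phi_S).
\]
At $x$, the $i$th term is a linear combination of values of $\phi_S - P^{(i)}\phi_S$ at points $y \in X$ with $y_i = x_i$, with total absolute weight at most $\Lambda^r$.
Since $P^{(i)}$ reproduces polynomials of degree $m$ on $I_i$, Lemma \ref{lem:flat} gives
\[
|(\phi_S - P_N\phi_S)(x)| \leq \Lambda^r (1+\Lambda)\, 2^r \sum_{i \in S} \big(2|\Omega_{S,i} \cap I_i|\big)^\alpha.
\]
This is at most $CN^{-\alpha}$. The first bound in \eqref{eq:compN} follows from \eqref{eq:budget} and the subadditivity of $t \mapsto t^{1/\alpha}$. \qed

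\subsection{Proof of Lemma \ref{lem:boolean}}
We use the following property of thresholding. Let $|\tilde{a} - a| \leq \theta/3$. Put $\est{a} = \tilde{a}$ if $|\tilde{a}| > 2\theta/3$, and $\est{a} = 0$ otherwise. Then
\begin{equation} \label{eq:thresh}
|\est{a} - a| \leq \min(|a|,\theta),
\end{equation}
since $|a| > \theta/3$ in the first case and $|a| \leq \theta$ in the second. It is therefore enough to estimate every $c_S$ within $\tau/3$.

\paragraph{Reduction to orthogonal expansions.} For $0<p<1$, let $\chi_T(b) = \prod_{j \in T} (b_j - p)$. Then
\[
F = \sum_{|T| \leq r} a_T(p)\, \chi_T, \qquad a_T(p) = \sum_{S \supseteq T} p^{|S| - |T|} c_S.
\]
Here $a_T(p)$ is a polynomial in $p$ of degree at most $r$, with $a_T(0) = c_T$. Its difference of order $r+1$ vanishes, so
\[
c_T = \sum_{j=1}^{r+1} (-1)^{j-1} \binom{r+1}{j}\, a_T\Big(\frac{j}{r+2}\Big).
\]
It suffices to estimate all $a_T = a_T(p)$ within $\tau' = 2^{-r-1}\tau/3$, for each of these $r+1$ values of $p$. Fix one of them.
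We have $|a_T| \leq A$ and $\sum_T \min(|a_T|,\tau) \leq 2^r K\tau$. For $t \geq \tau'$ we also have $\min(|a_T|,t) \leq (t/\tau')\min(|a_T|,\tau)$, and therefore
\begin{equation} \label{eq:energy}
\sum_T \min(|a_T|,t)^2 \leq CKt^2.
\end{equation}

\paragraph{Halving the error.} We maintain estimates $\est{a}_T$ such that $e_T = a_T - \est{a}_T$ satisfies $|e_T| \leq \min(|a_T|,t)$ for all $T$.
Initially $\est{a}_T = 0$ and $t = A$. While $t > \tau'$, we perform the following round.

We query fresh points $b$ with independent Bernoulli$(p)$ entries. Under this distribution the $\chi_T$ are orthogonal, $|\chi_T| \leq 1$, and
$v_T = \E \chi_T^2$ lies between $(r+2)^{-2r}$ and $1$. Let $W = F - \sum_T \est{a}_T \chi_T$. By \eqref{eq:energy}, $\E W^2 \leq CKt^2$.
Conditionally on the earlier rounds, the variable
\[
Z_T = (W(b) + \xi)\, \chi_T(b) / v_T
\]
thus has mean $e_T$ and variance at most $C(Kt^2 + \sigma^2)$. By Chebyshev's inequality, the average of $C(K + \sigma^2/\tau^2)$ copies is within $t/12$ of $e_T$
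with probability at least $3/4$. By Hoeffding's inequality, the median of $R$ such averages is within $t/12$ of $e_T$ with probability at least $1 - e^{-R/8}$.
The same queries serve for all $T$.

The bounded noise changes each average, and hence the median, by at most $\varepsilon/v_T$. This is at most $\tau'/12$ if $c$ is small.
So we know every $e_T$ within $t/6$. We threshold these estimates with $\theta = t/2$ and add the results to the $\est{a}_T$.
By \eqref{eq:thresh}, the new errors are at most $\min(|e_T|, t/2)$, so we may replace $t$ by $t/2$.

There are $O(\log(2A/\tau))$ rounds in total, and at most $(d+1)^r$ sets $T$. A union bound with $R = \lceil C\log(dA/(\tau\eta)) \rceil$ completes the proof.
The query points do not depend on the answers. \qed

\subsection{Proof of Theorems \ref{thm:noiseless} and \ref{thm:noisy}}
We prove Theorem \ref{thm:noisy}, which contains Theorem \ref{thm:noiseless}. Note that $N \leq C\delta^{-1/\alpha}$. Thus
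$1 \geq \tau_\ell \geq \tau_0 \geq c\,\delta^{1+\gamma/\alpha}$, and the condition on $\varepsilon$ in Lemma \ref{lem:boolean} holds at all levels.
Put $E_\ell = K_\ell \tau_\ell$. By \eqref{eq:params} and the choice of $B$,
\begin{equation} \label{eq:E}
E_\ell = 2BC_1 k\, N^{-\alpha} (N_\ell/N)^\kappa = 2BC_1 k\, \tau_\ell^{1-1/\alpha}/N_\ell, \qquad \Lambda^r E_{\ell-1} \leq E_\ell/2 \leq BC_1k.
\end{equation}

\paragraph{Stability of interpolation.} For any $N' \geq 1$, any functions $h_S$ of $x_S$ and any $x$, we have
\begin{equation} \label{eq:stable}
\sum_S |P_{N'} h_S(x)| \leq \Lambda^r \max_{z \in \Gamma_{N'}^d} \sum_S |h_S(z)|.
\end{equation}
To see this, choose the coordinates $Z_j$ of a random grid point independently, with probabilities proportional to the absolute interpolation weights for $x_j$.
Then $|P_{N'} h_S(x)| \leq \Lambda^r\, \E |h_S(Z)|$, and we sum over $S$.

\paragraph{Covering the grids.} At level $\ell$, a given pair $(S,z)$ with $z \in \Gamma_{N_\ell}^S$ is missed by all the points $y$ with probability at most
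$\exp(-n_\ell |\Gamma_{N_\ell}|^{-r}) \leq (\delta/d)^{C_3}$. There are at most $(d/\delta)^C$ such pairs over all levels.
For large $C_3$, no pair is missed, except with probability $1/(2d^2)$. We assume this from now on.

\paragraph{Induction over the levels.} Let $\est{\phi}^{(\ell)}_S$ be the estimate after level $\ell$, with $\est{\phi}^{(-1)}_S \equiv 0$.
We show that as long as no call to Lemma \ref{lem:boolean} fails, the hypotheses of the next call hold, and
\begin{equation} \label{eq:invariant}
\sum_S |(\phi_S - \est{\phi}^{(\ell)}_S)(z)| \leq E_\ell, \qquad \max_S |(\phi_S - \est{\phi}^{(\ell)}_S)(z)| \leq \tau_\ell \qquad \text{for all } z \in \Gamma_{N_\ell}^d.
\end{equation}
At level $\ell$, put $u_S = \phi_S - \est{\phi}^{(\ell-1)}_S$. Each $u_S$ vanishes when one of its arguments is zero. As in \eqref{eq:multilinear},
the polynomial queried for the point $y$ therefore has coefficients $u_S(y)$. We claim that for \emph{every} $x \in [0,1]^d$,
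\begin{equation} \label{eq:resid}
\sum_S \min(|u_S(x)|, \tau_\ell) \leq E_\ell, \qquad \sum_S |u_S(x)| \leq A.
\end{equation}
For $\ell = 0$ this follows from \eqref{eq:comp0}, \eqref{eq:E} and the inequality $\min(a,\tau) \leq a^{1/\alpha}\tau^{1-1/\alpha}$. For $\ell \geq 1$, write
\[
u_S = (\phi_S - P_{N_{\ell-1}} \phi_S) + P_{N_{\ell-1}} (\phi_S - \est{\phi}^{(\ell-1)}_S).
\]
Apply \eqref{eq:compN} to the first term, and \eqref{eq:stable} with \eqref{eq:invariant} at level $\ell-1$ to the second. By \eqref{eq:E}, the two sums in \eqref{eq:resid} are at most
\[
\tau_\ell^{1-1/\alpha}\, C_1 k/N_{\ell-1} + \Lambda^r E_{\ell-1} \leq E_\ell \qquad \text{and} \qquad C_1^2 k + \Lambda^r E_{\ell-1} \leq A,
\]
respectively. This proves \eqref{eq:resid}, and with it the hypotheses of Lemma \ref{lem:boolean}.

If the calls at level $\ell$ succeed, then for all $S$ and all $z \in \Gamma_{N_\ell}^d$,
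\begin{equation} \label{eq:entry}
|(\phi_S - \est{\phi}^{(\ell)}_S)(z)| = |u_S(z) - \est{u}_S(z)| \leq \min(|u_S(z)|, \tau_\ell).
\end{equation}
With \eqref{eq:resid}, this gives \eqref{eq:invariant}. Conditionally on the past, a call whose hypotheses hold fails with probability at most $\eta$.
So the probability that some call is the first to fail is at most $\eta \sum_\ell n_\ell = 1/(2d^2)$.

\paragraph{The final error.} Write $\phi_S - \est{\phi}_S = (\phi_S - P_N\phi_S) + P_N(\phi_S - \est{\phi}^{(L)}_S)$. From \eqref{eq:compN}, \eqref{eq:stable} and \eqref{eq:invariant},
\[
\sum_S |(\phi_S - \est{\phi}_S)(x)| \leq (C_1N^{-\alpha})^{1-1/\alpha}\, \frac{C_1k}{N} + \Lambda^r E_L \leq C_2\, k N^{-\alpha} \leq k\delta.
\]
Likewise $\|\phi_S - \est{\phi}_S\|_\infty \leq C_1N^{-\alpha} + \Lambda^r\tau_L \leq \delta$. If $\phi_S \equiv 0$, then \eqref{eq:entry} shows inductively that $\est{\phi}^{(\ell)}_S \equiv 0$ for all $\ell$.
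This proves (a), (b) and (c).

\paragraph{Counting the queries.} We have $\log(dA/(\tau_\ell\eta)) \leq C\log(d/\delta)$. The number of queries is therefore at most $C\log^3(d/\delta)$ times
\[
\sum_{\ell=0}^L N_\ell^r \Big( K_\ell + \frac{\sigma^2}{\tau_\ell^2} \Big)
= 2BC_1 k N^r \sum_{\ell=0}^L \Big(\frac{N_\ell}{N}\Big)^{r-1-\gamma/\alpha} + \sigma^2 N^{2\alpha+2\gamma} \sum_{\ell=0}^L N_\ell^{\,r-2\gamma}.
\]
Here $r - 1 - \gamma/\alpha > 0$, because $r \geq 2$ and $\gamma < 2 < \alpha$. Also $r \neq 2\gamma$. Summing the two geometric series gives the bound
$C(kN^r + \sigma^2 N^{2\alpha + \max(r,2\gamma)})$, and $N \leq C\delta^{-1/\alpha}$ completes the proof. \qed

\section{Proofs for Sections \ref{sec:lower} and \ref{sec:discuss}}
\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{The test functions.} Let $s = \lfloor k/r \rfloor \geq k/(2r)$, and fix disjoint sets $T_1,\dots,T_s \subseteq [d]$ of size $r$.
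Let $\psi \geq 0$ be smooth and supported in $(0,1)^r$, with maximum $c_0 > 0$ and with all derivatives of orders $0,\dots,m+1$ bounded by $1/2$.
Put $\theta = e^{-6}$ and $N = \lfloor (c_0\theta^2/(16r\delta))^{1/\alpha} \rfloor$. For small $\delta$ we have $N \geq \max(1, c\delta^{-1/\alpha})$.
For $\omega \in \R^D$, where $D = sN^r$, define
\[
f_\omega(x) = N^{-\alpha} \sum_{a=1}^s\ \sum_{z \in \{0,\dots,N-1\}^r} \omega_{a,z}\, \psi(Nx_{T_a} - z).
\]
If $\omega \in [-1,1]^D$, then $f_\omega \in \calF_r$. Indeed, the sparsity and order conditions are clear, and every restriction $g$ satisfies $|g'| \leq 1$ and
$|g^{(m)}(t) - g^{(m)}(t')| \leq N^{m-\alpha}\min(1, N|t-t'|) \leq |t-t'|^{\alpha-m}$.
The blocks use disjoint variables, so their oscillations add. Hence for all $\omega$,
\begin{equation} \label{eq:norming}
2\|f_\omega\|_\infty \geq c_0 N^{-\alpha} \sum_a \max_z |\omega_{a,z}| \geq c_0 N^{-\alpha-r} \|\omega\|_1.
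\end{equation}

\paragraph{A successful algorithm locates $\omega$.} Let $\est{\omega} \in [-1,1]^D$ minimize $\|\est{f} - f_{\est{\omega}}\|_\infty$.
If $\omega \in [-1,1]^D$ and the algorithm succeeds on $f_\omega$, then $\|f_{\omega - \est{\omega}}\|_\infty \leq 2k\delta$. By \eqref{eq:norming},
\[
\|\omega - \est{\omega}\|_2^2 \leq 2\|\omega - \est{\omega}\|_1 \leq 8k\delta N^{\alpha+r}/c_0 \leq \theta^2 D.
\]
Now draw $\omega$ from the standard Gaussian distribution on $\R^D$, and run the algorithm for at most $n$ queries. (We extend it arbitrarily to answers on which it is undefined.)
The cube $[-1,1]^D$ has probability at least $e^{-D}$. Therefore
\begin{equation} \label{eq:succ}
\mathbb{P}\big( \|\omega - \est{\omega}\|_2^2 \leq \theta^2 D \big) \geq e^{-D}/2.
\end{equation}

\paragraph{The posterior is spread out.} Suppose that $2n \leq \max(D, \sigma^2 N^{r+2\alpha})$. The $i$th query returns $\langle v_i,\omega \rangle + \xi_i$, where
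$\|v_i\|_2^2 \leq sN^{-2\alpha}$ and $v_i$ is determined by the earlier answers and the algorithm's random choices.
Conditionally on those choices and on all answers, $\omega$ is therefore Gaussian. We claim that its covariance has at least $D/2$ eigenvalues that are at least $1/2$.

If $2n \leq D$, this holds because the covariance is the identity on the orthogonal complement of the $v_i$. Otherwise $\sigma > 0$, and the covariance is $(I+M)^{-1}$ with
$M = \sigma^{-2}\sum_i v_i v_i^T$. The trace of $M$ is at most $D/2$, so at most $D/2$ of its eigenvalues exceed $1$. The claim follows.

A real Gaussian variable $Z$ with any mean and with variance at least $1/2$ satisfies $\E e^{-Z^2/\theta^2} \leq (1+\theta^{-2})^{-1/2} \leq \theta$. Hence
\[
\mathbb{P}\big( \|\omega - \est{\omega}\|_2^2 \leq \theta^2 D \big) \leq e^D\, \E\, e^{-\|\omega - \est{\omega}\|_2^2/\theta^2} \leq e^D \theta^{D/2} = e^{-2D},
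\]
which contradicts \eqref{eq:succ}. So $2n > \max(sN^r, \sigma^2N^{r+2\alpha})$, as required. \qed

\subsection{Proof of Corollary \ref{cor:regression}}
Let $\calP \subset \calF_r$ be finite, with pairwise uniform distances greater than $2k\delta$. Run Algorithm \ref{algo} with $\sigma = 0$ and with answers rounded to multiples of $c\delta^2$.
By Theorem \ref{thm:noisy} and averaging, some fixed outcome of its random choices succeeds for at least half of $\calP$.
Distinct successful functions must produce distinct sequences of answers. There are $O(k\delta^{-r/\alpha}\log^3(d/\delta))$ answers, and each takes $O(k/\delta^2)$ values.
This gives the bound on $\log|\calP|$. A maximal such set is a $2k\delta$-net.

We use the following standard oracle inequality (see \cite[Lemma 4]{SH}). In the stated regression model, if $f$ and all members of a finite class $\calP$ are bounded by $M \geq 1$,
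then the least squares estimator over $\calP$ satisfies
\[
\E\|\est{f} - f\|^2_{L_2(\mu)} \leq C \Big( \min_{g \in \calP} \|g - f\|_\infty^2 + \frac{M^2 \log(3|\calP|)}{n} \Big).
\]
Take $M = k+1$ and $\delta = (k\log^4(dn)/n)^{\alpha/(2\alpha+r)}$. If $\delta < 1$, then $\log(d/\delta) \leq C\log(dn)$, and both terms are $O(k^2\delta^2)$.
If $\delta \geq 1$, the estimator $\est{f} \equiv 0$ has the required risk. \qed

\end{document}
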